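# Theoretical analysis of Adam at the edge of stability: the central flow and the minimum-trace preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adam is usually run with a small constant learning rate $\alpha$ chosen without knowing any Lipschitz constant, with hyperparameters close to one, and with large batches. Experiments show that it then oscillates at the edge of stability. A "central flow" describing such oscillations has been derived heuristically for RMSProp. This paper proves a central-flow limit for unmodified Adam in a smooth valley of the loss, for every fixed $\beta_1\in[0,1)$, for $1-\beta_2$ proportional to $\alpha^2$, and with any number of eigenvalues at the stability threshold. The limit is a constrained gradient flow in the parameters and the preconditioner together. The rescaled preconditioner approaches the diagonal matrix of least trace that dominates the Hessian. This trace $S$ is within a factor $\pi/2$ of the local $\ell_\infty$ Lipschitz constant of the gradient, and Adam implicitly penalizes it. At a nondegenerate minimizer, the mean excess loss is asymptotic to $\frac{\alpha^2}{8}\big(\frac{1-\beta_1}{1+\beta_1}\big)^2S$, which gives the exact benefit of taking $\beta_1$ close to one.

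## 1 Introduction

### 1.1 Background

Iiduka [1] asked why Adam [2] works well with a small constant learning rate unrelated to the Lipschitz constant, hyperparameters close to one, and large batches. That paper gives upper bounds in which no Lipschitz constant appears. Sharper guarantees are now known for smooth [3], generalized smooth [4] and nonsmooth [5] losses. However, upper bounds do not identify the step sizes that Adam selects, and they cannot show that one value of $\beta_1$ beats another on a given loss.

Experiments suggest a precise answer. Let $\mathsf H_k=\mathrm{diag}(\sqrt{\hat v_{k,i}})$ be Adam's preconditioner, and put
$$\rho:=\frac{1+\beta_1}{1-\beta_1}.$$
Cohen et al. [6] observed that, for large batches, $\lambda_{\max}(\mathsf H_k^{-1}\nabla^2f)$ settles at the linear stability threshold $2\rho/\alpha$. Cohen, Damian, Talwalkar, Kolter and Lee [7] modeled the averaged motion of RMSProp ($\beta_1=0$) by a *central flow*. They predicted that its stationary preconditioner solves a semidefinite program. Their derivation is heuristic.

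Table 1 lists the closest results. The rigorous edge-of-stability analyses [8, 9, 10] concern scalar step sizes and a simple top eigenvalue. The analysis of Adam in [11] concerns the opposite regime, in which sampling noise determines $\mathsf H_k$. Stability of Adam on scalar degenerate losses is studied in [12, 13].

**Table 1.** Descriptions of the slow motion of optimizers.

| Optimizer | Step size | Eigenvalues at the threshold | Status |
|---|---|---|---|
| Normalized gradient descent [8] | scalar | one | proved |
| Scalar RMSProp [9] | scalar | one | proved |
| Gradient descent [10] | scalar | one | proved under trajectory assumptions |
| Adam, noise-dominated [11] | diagonal | none | proved |
| RMSProp [7] | diagonal | any number | heuristic |
| Adam and RMSProp (Theorem 3.1) | diagonal | any number | proved in a valley |

### 1.2 Motivation

We want to determine which preconditioner Adam selects, which minimizer it prefers, and what error remains. A proof must handle momentum, a preconditioner driven by the oscillations themselves, and several unstable directions at once.

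#### 1.2.1 Performance measure

Write $A(\theta):=\nabla^2f(\theta)$ and $\langle X,Y\rangle:=\operatorname{tr}(XY)$. Let $\operatorname{Diag}Z$ be the diagonal part of $Z$. Semidefinite duality lets us define
$$S(\theta):=\min\{\operatorname{tr}Q: Q\text{ diagonal},\ Q\succeq A(\theta)\}=\max\{\langle A(\theta),Z\rangle: Z\succeq0,\ \operatorname{Diag}Z=I\}.\tag{1.1}$$
The minimizer $Q^\star(\theta)$ is unique, since $(Q^\star-A)Z=0$ for any maximizer $Z$, and hence $Q^\star_{ii}=(AZ)_{ii}$.

For $A\succeq0$, the number $L_\infty:=\max_{\|x\|_\infty\le1}x^\top Ax$ is the local Lipschitz constant of $\nabla f$ from $\ell_\infty$ to $\ell_1$, a geometry suited to Adam [14]. One has $L_\infty\le S\le\frac\pi2L_\infty$ [15], and approximating $L_\infty$ within any smaller constant factor is NP-hard [16]. These facts are used only for interpretation.

Multiple eigenvalues cannot be assumed away. Whenever $S>L_\infty$, every maximizer in (1.1) has rank at least two, so the top eigenvalue of $(Q^\star)^{-1}A$ is multiple. This happens, for example, throughout a neighborhood of $A=4I-\mathbf 1\mathbf 1^\top$ in dimension three, where $S=12$ and $L_\infty=11$.

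Besides the loss, we evaluate time averages of $\nabla f(\theta_k)^\top(\theta_k-\theta^\star)$ and $m_k^\top(\theta_k-\theta^\star)$. These are the quantities whose expectations are bounded in [1].

### 1.3 Our results and contribution

Theorem 3.1 shows that Adam, with its standard initialization and bias corrections, follows an explicit flow up to an error that is a power of $\alpha$. Theorem 3.2 identifies the long-time behavior of that flow. Table 2 gives the consequences at a nondegenerate minimizer. To our knowledge, these are the first proofs of a central flow, and of the preconditioner predicted in [7], for a coordinatewise adaptive method in arbitrary dimension.

**Table 2.** Leading-order values (Corollary 3.2).

| Quantity | Value | $\beta_1=0.9$ relative to $\beta_1=0$ |
|---|---|---|
| Effective step size $\alpha\mathsf H_k^{-1}$ | $2\rho\,(Q^\star)^{-1}$ | $19$ |
| Mean excess loss | $\alpha^2S/(8\rho^2)$ | $1/361$ |
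| Mean of $\nabla f(\theta_k)^\top(\theta_k-\theta^\star)$ | $\alpha^2S/(4\rho^2)$ | $1/361$ |
| Mean of $m_k^\top(\theta_k-\theta^\star)$ | $\alpha^2S/(4\rho^3)$ | $1/6859$ |

The proof does not track the oscillations. It constructs an oscillation energy whose increment cancels the one uncontrolled term in the squared distance to the flow. This follows the modulated energy method [17], and it uses the monotonicity familiar from sweeping processes [18]. Persistent instability is excluded by comparing two runs, an idea used for saddle points in [19].

Section 2 gives the setting, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Mathematical preliminaries

### 2.1 Nonconvex optimization

The loss is $f_\alpha:=f+\alpha^2\varphi$ on $\mathbb R^d$. The function $f$ forms a valley, and $\varphi$ gives its floor a slope, as in the river-valley picture [20]. The choice $\varphi=0$ is allowed.

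**(A1)** The functions $f$ and $\varphi$ are nonnegative and $C^\infty$. The set $\mathcal M:=\{f=0\}$ is a smooth submanifold, possibly a point, and $\ker A(\theta)=T_\theta\mathcal M$ on $\mathcal M$.

**(A2)** Every partial derivative of $f$ is nonzero at $\theta_0$. The set $U$ is a compact neighborhood of $\theta_0$ in which $f$ has no critical point outside $\mathcal M$.

The manifold condition is the one used in [8, 9, 11]. No global Lipschitz constant is assumed.

### 2.2 Adam

With batch size $b$, the stochastic gradient is $g_k=\nabla f_\alpha(\theta_k)+b^{-1/2}\zeta_k(\theta_k)$. For a fixed $\kappa>0$, we assume:

**(S1)** The $\zeta_k:\mathbb R^d\to\mathbb R^d$ are independent random maps, and $\mathbb E\zeta_k(\theta)=0$.

**(S2)** For each $\theta$, the vector $\zeta_k(\theta)$ has a density bounded by $\kappa e^{-\|x\|/\kappa}$.

**(S3)** $\mathbb E\exp(\operatorname{Lip}(\zeta_k)/\kappa)\le\kappa$.

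For example, additive Gaussian noise with a fixed nonsingular covariance satisfies these conditions.

**Algorithm 1 (Adam, in the form studied in [1]).** Set $m_{-1}=v_{-1}=0$. For $k\ge0$, let
$$\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,&\hat m_k&=m_k/(1-\beta_1^{k+1}),\\
v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k\odot g_k,&\hat v_k&=v_k/(1-\beta_2^{k+1}),\\
\mathsf H_k&=\mathrm{diag}(\sqrt{\hat v_{k,i}}),&\theta_{k+1}&=\theta_k-\alpha\mathsf H_k^{-1}\hat m_k.
\end{aligned}$$

Fix $\beta_1\in[0,1)$, $\omega>0$ and $\nu\in(0,1/4]$. We consider small $\alpha$ with
$$\beta_2=1-\omega\alpha^2,\qquad \alpha^{-2-4\nu}\le b\le\exp(\alpha^{-1/25}).\tag{2.1}$$
The upper bound on $b$ only requires some noise to remain, and this noise may be smaller than every power of $\alpha$. We write
$$Q_k:=2\rho\,\mathsf H_k/\alpha .$$

## 3 Analysis of Adam for Nonconvex Optimization

### 3.1 The central flow under a constant learning rate

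Let $\mathcal D$ be the set of positive definite diagonal matrices. Define the *stable set*
$$\mathcal C:=\{(\theta,Q)\in\mathcal M\times\mathcal D: Q\succeq A(\theta)\}.$$
Let $\Pi=\Pi(\theta,Q)$ be the projection onto $T_\theta\mathcal M$ that is orthogonal for the inner product $x^\top Qy$. Put $\nabla^3f(\theta)[Z]:=\nabla_\theta\langle Z,A(\theta)\rangle$. The central flow of Adam is
$$\begin{gathered}
\dot\theta=-\Pi Q^{-1}\Big(2\rho\nabla\varphi(\theta)+\frac1{4\rho}\nabla^3f(\theta)[Z]\Big),\qquad
\dot Q=\frac\omega2Q(\operatorname{Diag}Z-I),\\
(\theta,Q)\in\mathcal C,\qquad Z\succeq0,\qquad\langle Z,Q-A(\theta)\rangle=0 .
\end{gathered}\tag{3.1}$$
A solution is a locally Lipschitz curve $(\theta(t),Q(t))$ satisfying (3.1) almost everywhere for some measurable $Z(t)$. By Lemma A.1, exactly one solution starts at each point of $\mathcal C$. For $\rho=1$, system (3.1) is the RMSProp flow of [7] reduced to the valley floor.

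**Theorem 3.1.** *Assume (A1)–(A2), (S1)–(S3) and (2.1). There are a compact set $\mathcal K\subset\mathcal C$, independent of $\alpha$ and $b$, and a nonrandom index $k_0=(\omega\alpha^2)^{-1}(\log(1/\alpha)+O(1))$ with the following property. Put $t_k:=\alpha^2(k-k_0)$.*

*For every $T>0$ there is $C$ such that, for all sufficiently small $\alpha$, the following holds with probability at least $1-C\alpha^{2\nu}$. Either $\theta_k\notin U$ for some $k\le k_0$, or there is a solution of (3.1) starting in $\mathcal K$ such that, whenever $0\le t_K\le T$,*
$$\|\theta_K-\theta(t_K)\|+\|Q_K-Q(t_K)\|\le C\alpha^{\nu/2},\tag{3.2}$$
$$\Big|\sum_{k=k_0}^{K-1}f(\theta_k)-\frac1{8\rho^2}\int_0^{t_K}\langle Q,Z\rangle\,dt\Big|\le C\alpha^{\nu/2}.\tag{3.3}$$
*The first alternative can be omitted if*
$$U\supset\{f\le c_0\}\quad\text{for some }c_0>f(\theta_0).\tag{3.4}$$

The theorem needs no simple top eigenvalue, no strict complementarity in (1.1), and no assumption on the shape of the oscillations.

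### 3.2 The advantage of hyperparameters close to one

The flow (3.1) is the gradient flow on $\mathcal C$ of
$$F(\theta,Q):=\operatorname{tr}Q+8\rho^2\varphi(\theta)$$
in the metric
$$\langle(x,R),(x',R')\rangle_Q:=4\rho\,x^\top Qx'+\frac2\omega\operatorname{tr}(RQ^{-1}R').$$
Minimizing $F/(8\rho^2)$ over $Q$ leaves the implicit objective
$$\Phi(\theta):=\varphi(\theta)+\frac{S(\theta)}{8\rho^2}.$$
Let $\mathcal E$ consist of the points $(\theta,Q)\in\mathcal C$ with
$$Q=Q^\star(\theta),\qquad\lambda_{\max}(Q^{-1}A(\theta))=1,\qquad0\in\partial\Phi(\theta)+(T_\theta\mathcal M)^\perp,$$
where $\partial$ is the Clarke subdifferential.

**Theorem 3.2.** *Assume (A1). Suppose that $A$ has positive diagonal entries on $\mathcal M$ and that $\Phi$ has bounded sublevel sets on $\mathcal M$. Then, along every solution of (3.1), $F$ is nonincreasing and the distance to $\mathcal E$ tends to zero. For each $\delta>0$, the total time spent at distance at least $\delta$ from $\mathcal E$ is bounded uniformly over compact sets of initial points.*

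**Corollary 3.1.** *Assume (3.4) and the hypotheses of both theorems. For every $\delta>0$ there is $C_\delta$ such that the following holds for each $T$, with probability tending to one as $\alpha\to0$. For all but $C_\delta\alpha^{-2}$ indices with $0\le t_k\le T$, the point $(\theta_k,Q_k)$ is within $\delta$ of $\mathcal E$.*

Thus Adam approaches the edge of stability, the solution of (1.1), and the stationary points of $\Phi$ on $\mathcal M$.

**Corollary 3.2.** *Assume (3.4) and the hypotheses of Theorem 3.1, with $\mathcal M=\{\theta^\star\}$ and $\varphi=0$. Put $S:=S(\theta^\star)$. For every $\delta>0$ there is $t_\delta$ such that the following holds for each $t\ge t_\delta$, with probability tending to one as $\alpha\to0$.*

*All indices with $t_k\in[t,t+1)$ satisfy $\|Q_k-Q^\star(\theta^\star)\|\le\delta$. The averages over these indices of*
$$f(\theta_k),\qquad\nabla f(\theta_k)^\top(\theta_k-\theta^\star),\qquad m_k^\top(\theta_k-\theta^\star)$$
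*are within $\delta\alpha^2$ of, respectively,*
$$\frac{\alpha^2S}{8\rho^2},\qquad\frac{\alpha^2S}{4\rho^2},\qquad\frac{\alpha^2S}{4\rho^3}.$$

The limiting effective step size $2\rho(Q^\star)^{-1}$ does not depend on $\alpha$. This explains why $\alpha$ need not be matched to a Lipschitz constant in this regime. Momentum multiplies that step size by $\rho$ and divides the remaining loss by $\rho^2$.

## 4 Conclusion and Future Work

We proved that large-batch Adam follows a central flow in a smooth valley, and we determined its limiting preconditioner, implicit objective and residual error.

The results are asymptotic. Their constants depend on the loss, the dimension, $\beta_1$, $\omega$ and $T$, and we have not optimized the exponents. They do not cover losses with kinks, a fixed $\beta_2$ as $\alpha\to0$, exactly zero noise, or the central flow away from a valley. Those cases remain for future work.

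## Appendix A

The notation $X\lesssim Y$, $X=O(Y)$ and the letters $c,C>0$ refer to constants independent of $\alpha$, $b$ and $k$. We always take $\alpha$ sufficiently small. Put
$$h:=1-\beta_1,\quad\sigma:=b^{-1/2},\quad\varepsilon:=\alpha^{1+\nu},\quad P_k:=\mathsf H_k/\alpha,\quad u_k:=\theta_{k+1}-\theta_k.$$
Then $Q_k=2\rho P_k$, $u_k=-P_k^{-1}\hat m_k$ and $h(1+\rho)=2$. Algorithm 1 gives
$$\hat m_k=(1-h_k)\hat m_{k-1}+h_kg_k,\qquad P_k^2=(1-\gamma_k)P_{k-1}^2+\gamma_k\alpha^{-2}\,\mathrm{diag}(g_{k,i}^2),\tag{A.1}$$
where $h_k:=h/(1-\beta_1^{k+1})\in[h,1]$ and $\gamma_k:=\omega\alpha^2/(1-\beta_2^{k+1})$.

Let $\Omega$ be the event that $\|\zeta_k(\theta_k)\|\le\alpha^{-\nu}$ and $\operatorname{Lip}(\zeta_k)\le\alpha^{-\nu}$ for all $k\le\alpha^{-3}$. By (S1)–(S3), its complement has probability $O(\alpha)$. On $\Omega$, we have $g_k=\nabla f(\theta_k)+O(\varepsilon)$ for these $k$ whenever $\theta_k$ lies in a fixed compact set.

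### A.1 Lemmas

For $z=(\theta,Q)$, put $N(z):=Q-A(\theta)$. Write the differential equations in (3.1) as
$$\dot z=V(z,Z)=V_0(z)+V_1(z)Z.$$
Since $Q\Pi$ is symmetric, every vector $X$ tangent to $\mathcal M\times\mathcal D$ at $z$ satisfies
$$\langle V_0(z),X\rangle_Q=-dF(X),\qquad\langle V_1(z)Z,X\rangle_Q=\langle Z,dN(X)\rangle.$$
Secants of $\mathcal M$ are tangent up to a quadratic error. Hence, on compact subsets of $\mathcal M\times\mathcal D$,
$$\langle z-\bar z,V_1(\bar z)Z\rangle_{\bar Q}=\langle Z,N(z)-N(\bar z)\rangle+O(\|Z\|\,\|z-\bar z\|^2).\tag{A.2}$$

**Lemma A.1.** *Each $z_0\in\mathcal C$ starts a unique solution of (3.1) on $[0,\infty)$, and this solution depends continuously on $z_0$. For $z_0$ in a compact set and bounded $t$, the curve stays in a compact set and $Z$ is uniformly bounded. Moreover, $\frac d{dt}F(z)=-\|\dot z\|_Q^2$ almost everywhere.*

*Proof.* Let $N_-\succeq0$ be the negative part of $N$. For $\iota>0$, solve $\dot z=V(z,N_-/\iota)$ from $z_0$. This is the gradient flow of $F+\|N_-\|^2/(2\iota)$, with the Frobenius norm. Therefore
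$$\operatorname{tr}Q(t)\le F(z_0),\qquad\int\|\dot z\|_Q^2\,dt\le F(z_0).$$
Also $Q(t)\succeq e^{-\omega t/2}Q(0)$. On bounded time intervals, the curve thus stays in a compact set independent of $\iota$.

For $Z\succeq0$, the $Q$-component of $V_1Z$ shows that $\|V_1Z\|_Q\gtrsim\operatorname{tr}Z\ge\|Z\|$. Consequently,
$$\tfrac d{dt}\tfrac12\|N_-\|^2\le C\|N_-\|-c\|N_-\|^2/\iota,$$
and $\|N_-\|\lesssim\iota$. Along a sequence $\iota\to0$, the curves converge locally uniformly and $N_-/\iota$ converges weak-$*$. The limit solves (3.1), because $V$ is affine in $Z$ and $\langle N_-/\iota,N\rangle=O(\iota)$.

Any two solutions satisfy $\langle Z-\bar Z,N(z)-N(\bar z)\rangle\le0$. Thus (A.2) gives $\frac d{dt}\|z-\bar z\|_{\bar Q}^2\lesssim\|z-\bar z\|^2$, which proves uniqueness and continuity.

Finally, $s\mapsto\langle Z(t),N(z(s))\rangle$ is minimal at $s=t$. So $\langle V_1Z,\dot z\rangle_Q=0$ almost everywhere, and the formula for $dF/dt$ follows. ∎

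**Lemma A.2 (initial phase).** *Let $\Lambda_0$ be a sufficiently large constant. There is a nonrandom $k_0$ with $\beta_2^{k_0}\asymp\alpha$ such that, on $\Omega$, if $\theta_k\in U$ for all $k\le k_0$, then*
$$\Lambda_0I\preceq P_{k_0}\preceq CI,\qquad\|\hat m_{k_0}\|^2+\operatorname{dist}(\theta_{k_0},\mathcal M)^2\lesssim\alpha.$$
*Under (3.4), the iterates do stay in $U$ up to $k_0$ on $\Omega$.*

*Proof.* By (A2), while the iterates lie in a small ball around $\theta_0$, every $|g_{k,i}|$ is of order one. Then $P_k\succeq(c/\alpha)I$ and $\|u_k\|\lesssim\alpha$, so this lasts at least $c/\alpha$ steps. The contribution of those steps to $v_k$ gives
$$P_k^2\succeq c_1\alpha^{-1}\beta_2^kI\qquad\text{for all }k.$$
Let $k_0$ be the largest $k$ with $c_1\beta_2^k\ge\Lambda_0^2\alpha$. Up to $k_0$, and while the iterates stay in $U$, we have $\Lambda_0I\preceq P_k\preceq(C/\alpha)I$. For large $\Lambda_0$, also $\|u_k\|\le1$.

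Put $\xi_k:=\hat m_k-\nabla f(\theta_k)$ and $J_k:=f(\theta_k)+\|\xi_k\|^2$. Taylor's formula and (A.1) give
$$f(\theta_{k+1})\le f(\theta_k)-u_k^\top P_ku_k-\xi_k^\top u_k+C\|u_k\|^2,$$
$$\|\xi_{k+1}\|^2\le\beta_1\|\xi_k\|^2+C(\|u_k\|^2+\varepsilon^2).$$
For large $\Lambda_0$, it follows that
$$J_{k+1}-J_k\le-\tfrac12u_k^\top P_ku_k-\tfrac h2\|\xi_k\|^2+C\varepsilon^2.$$
On $U$, the functions $f$, $\|\nabla f\|^2$ and $\operatorname{dist}(\cdot,\mathcal M)^2$ are comparable. Hence
$$J_{k+1}\le(1-c\alpha)J_k-c\,g_k^\top P_k^{-1}g_k+C\varepsilon^2.\tag{A.3}$$
So $J_k\le e^{-c\alpha k}J_0+C\varepsilon^2/\alpha$, with $J_0=f(\theta_0)+O(\varepsilon^2)$. This proves everything except $P_{k_0}\preceq CI$.

Put $q_k:=\alpha^{-1}\sum_i\sqrt{v_{k,i}}$ and $k_1:=\lceil\alpha^{-2}\rceil$. The bound on $J_k$ gives $\sum_{k\le k_1}\|g_k\|^2\lesssim1/\alpha$, and thus $q_{k_1}\lesssim\alpha^{-1/2}$.

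For $k>k_1$, the bias correction of $v_k$ is bounded. Therefore
$$q_k\le\sqrt{\beta_2}\,q_{k-1}+Cg_k^\top P_k^{-1}g_k.$$
Adding a large multiple $C'$ of (A.3) yields
$$q_k+C'J_{k+1}\le\sqrt{\beta_2}\,(q_{k-1}+C'J_k)+C\varepsilon^2.$$
Hence $q_{k_0}\lesssim\beta_2^{k_0/2}\alpha^{-1/2}+\varepsilon^2/\alpha^2\lesssim1$. ∎

**Local variables.** From now on, suppose that the conclusion of Lemma A.2 holds. For $k\ge k_0$,
$$h_k=h+O(\alpha^2),\qquad\gamma_k=\omega\alpha^2(1+O(\alpha)).$$

Let $y_k:=(\theta_k+\theta_{k+1})/2$. For $y$ near $\mathcal M$, let $\pi(y,Q)$ be the nearest point of $\mathcal M$ in the $Q$-norm; it is smooth in $(y,Q)$. Put
$$x_k:=\pi(y_k,Q_k),\qquad z_k:=(x_k,Q_k).$$
For large $\Lambda_0$, the point $z_{k_0}$ lies in a fixed compact set $\mathcal K\subset\mathcal C$. Let $\bar z=(\bar\theta,\bar Q)$ be the solution starting there, with multiplier $\bar Z$. Define
$$D_k:=\|y_k-\bar\theta(t_k)\|+\|Q_k-\bar Q(t_k)\|+\|u_k\|.$$
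Then $D_{k_0}^2\lesssim\alpha$. For a small constant $\delta_0$, let $\tau$ be the first $k\ge k_0$ with $D_k>\delta_0$ or $t_k\ge T$.

In Lemmas A.3–A.5, we work on $\Omega$ with $k_0\le k<\tau$. We omit the index $k$, mark the index $k+1$ by a prime, and write $\Delta X=X'-X$. Set
$$N:=Q-A(y),\quad w:=\nabla f(y)+\tfrac18\nabla^3f(y)[uu^\top],\quad\ell:=\tfrac12Nu-w,\quad s:=u+u',$$
$$a:=\|u\|+\|w\|,\qquad r:=\|Nu\|+\|w\|.$$
Here $a$ measures the oscillation, and $r$ measures its departure from period two. We have
$$\Delta y=s/2,\qquad\|\ell\|\le r\lesssim a\lesssim D,\qquad\|y-x\|\lesssim\|\nabla f(y)\|\lesssim r+a^2.$$
Remainders will be bounded by
$$\mathcal R_1:=ar+a^3+\varepsilon a+\varepsilon^2,\qquad\mathcal R_2:=a^2r+a^4+\varepsilon a+\varepsilon^2.$$

**Lemma A.3 (one step).** *We have $\|\Delta Q\|\lesssim a^2+\alpha^2$, $a'\lesssim a+\varepsilon$ and $D'\lesssim D+\varepsilon$. With $\zeta':=\zeta_{k+1}(\theta_{k+1})$,*
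$$g'=w+\tfrac12A(y)u+\alpha^2\nabla\varphi(\theta')+\sigma\zeta'+O(\|u\|^3)=\rho Pu-\ell+O(a^3+\varepsilon),\tag{A.4}$$
$$P\big(\tfrac12s+\tfrac\rho2\Delta u\big)=-g'+O(a^3+\varepsilon a+\varepsilon^2),\tag{A.5}$$
$$Ps=h\ell+O(a^3+\varepsilon),\qquad\Delta w=\tfrac12A(y)s+O((a+\varepsilon)\|s\|),\tag{A.6}$$
$$r\lesssim\|\ell\|+\|\ell'\|+a^3+\varepsilon.\tag{A.7}$$

*Proof.* Expanding $\nabla f(y+u/2)$ gives (A.4). By (A.1), we then have $\|\Delta P\|\lesssim a^2+\alpha^2$ and $\|u'\|\lesssim a+\varepsilon$.

The first recursion in (A.1) reads $P'u'=(1-h_{k+1})Pu-h_{k+1}g'$. Thus
$$P(u'-\beta_1u)=-hg'+O\big((a^2+\alpha^2)(a+\varepsilon)\big).$$
Since $u'-\beta_1u=h(\frac12s+\frac\rho2\Delta u)$, this proves (A.5). Substituting $\Delta u=s-2u$ and (A.4) gives the first part of (A.6).

The second part is Taylor's formula, using $u'u'^\top-uu^\top=O((a+\varepsilon)\|s\|)$. The bounds on $a'$ and $D'$ follow.

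Finally, $\ell'=-\frac12Nu-w+O(\|s\|+a^3+\varepsilon)$. Adding and subtracting $\ell$ proves (A.7). ∎

**Lemma A.4 (oscillation energy).** *There is a function $E$ of $(y,u,Q)$ such that $E\asymp a^2$ whenever $D$ is sufficiently small, and*
$$\Delta E\le-\rho^2u^\top Nu-r^2+C\mathcal R_2.\tag{A.8}$$

*Proof.* Write $A=A(y)$, and define
$$E_1:=2f(y)+\tfrac14u^\top Nu,\qquad E_2:=\tfrac12u^\top Pu+w^\top u.$$
By Lemma A.3, the quantities $(a+\varepsilon)^2\|s\|$, $(a^2+\varepsilon)\|s\|$ and $u'^\top(\Delta P)u'$ are $O(\mathcal R_2)$.

Taylor's formula with $\Delta y=s/2$ and $u'=s-u$ gives
$$\Delta\big(2f(y)-\tfrac14u^\top A(y)u\big)=\big(\nabla f(y)+\tfrac12Au\big)^\top s+O(\mathcal R_2)=g'^\top s+O(\mathcal R_2).$$
Multiplying (A.5) by $s^\top$ gives
$$\Delta\big(\tfrac\rho2u^\top Pu\big)=-g'^\top s-\tfrac12s^\top Ps+O(\mathcal R_2).$$
Adding these two identities and using (A.6), we obtain
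$$\Delta E_1=-\tfrac12s^\top Ps+O(\mathcal R_2)\le-c\|\ell\|^2+C\mathcal R_2.$$

Since $N(\bar z)\succeq0$, we have $N\succeq-CD\,I$. Hence $u^\top Nu\ge c\|Nu\|^2-CDa^2$, and so $E_1\ge cr^2-CDa^2$. For a small constant $c_2>0$, (A.7) now shows that $\tilde E_1:=E_1-c_2\|\ell\|^2$ satisfies
$$\tilde E_1\ge cr^2-CDa^2,\qquad\Delta\tilde E_1\le-cr^2+C\mathcal R_2.$$

For $E_2$, use (A.6), $\frac12Au=\rho Pu-\frac12Nu$ and $h(1+\rho)=2$:
$$\begin{aligned}
\Delta E_2&=-u^\top Ps-2w^\top u-\tfrac12u^\top As+O(r^2+\mathcal R_2)\\
&=-(1+\rho)u^\top Ps-2w^\top u+O(r^2+\mathcal R_2)\\
&=-u^\top Nu+O(r^2+\mathcal R_2).
\end{aligned}$$
Also $E_2\ge c\|u\|^2-Cr^2$. For a large constant $\Lambda$, the function $E:=\rho^2E_2+\Lambda\tilde E_1$ has the required properties. ∎

**Lemma A.5 (slow variables).** *Let $\Pi=\Pi(x,Q)$, and put*
$$p:=x+\tfrac\rho2\Pi u,\qquad\hat z:=(p,Q),\qquad Z_k:=\rho^2\alpha^{-2}uu^\top.$$
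*Then $\|\hat z-z\|\lesssim r+a^2$, and*
$$\Delta\hat z=\alpha^2V(z,Z_k)-(2\rho\sigma\Pi Q^{-1}\zeta',0)+O(\mathcal R_1).\tag{A.9}$$

*Proof.* By (A1), $\Pi Q^{-1}A(x)=0$. Therefore
$$\Pi Q^{-1}A(y)=O(r+a^2),\qquad\Pi Q^{-1}\nabla f(y)=O\big((r+a^2)^2\big).$$
In particular, $\Pi u=\Pi Q^{-1}(Nu+A(y)u)=O(r+a^2)$.

At $(y,Q)$, the derivative of $\pi$ in $y$ is $\Pi+O(\|y-x\|)$, and its derivative in $Q$ is $O(\|y-x\|)$. Hence
$$\Delta x=\tfrac12\Pi s+O(\mathcal R_1),\qquad\Delta(\Pi u)=\Pi\Delta u+O(\mathcal R_1).$$
Equations (A.5) and (A.4) now give
$$\begin{aligned}
\Delta p&=-\Pi P^{-1}g'+O(\mathcal R_1)\\
&=-2\rho\Pi Q^{-1}\big(\tfrac18\nabla^3f(x)[uu^\top]+\alpha^2\nabla\varphi(x)+\sigma\zeta'\big)+O(\mathcal R_1).
\end{aligned}$$

Next, (A.4) gives $(g_i')^2=\rho^2P_{ii}^2u_i^2+O(\mathcal R_1)$. Expanding the square root in (A.1) yields
$$\Delta Q=\tfrac\omega2\alpha^2Q(\operatorname{Diag}Z_k-I)+O(\mathcal R_1).$$
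Here the bias correction contributes $O(\alpha a^2+\alpha^3)=O(\mathcal R_1)$. ∎

**Lemma A.6 (total oscillation).** *On $\Omega$,*
$$\sum_{k=k_0}^{\tau}\big(\|g_k\|^2+\|\hat m_k\|^2\big)+\sum_{k=k_0}^{\tau-1}a_k^2\lesssim1.$$

*Proof.* The matrices $P_k$ are bounded up to $\tau$, and $\tau-k_0\lesssim\alpha^{-2}$. Summing the trace of the second recursion in (A.1) bounds $\sum\|g_k\|^2$. The first recursion gives $\|\hat m_k\|^2\le\beta_1\|\hat m_{k-1}\|^2+\|g_k\|^2$. Finally, (A.4) gives $a_k\lesssim\|\hat m_k\|+\|g_{k+1}\|+\varepsilon$. ∎

**Lemma A.7 (instability is rare).** *Let $\chi_k:=\max\{0,-\lambda_{\min}(N(z_k))\}$. Outside an event of probability $O(\alpha)$,*
$$\alpha^2\sum_{k=k_0}^{\tau-1}\chi_k\lesssim\alpha^{1/4}.$$

*Proof.* Put $n:=\lceil\alpha^{-3/10}\rceil$ and $\eta:=\alpha^{7/10}$. Call step $j$ *quiet* if $\|g_j\|+\|\hat m_j\|\le\eta$. Let $\mathcal B_k$ be the event that $\Omega$ holds, $k<\tau$, $\chi_k>\alpha^{1/4}$, and steps $k,\dots,k+n$ are quiet. We first bound its probability.

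Condition on the history through step $k$ and on the maps $\zeta_{k+2},\dots,\zeta_{k+n}$. We may assume that these data are consistent with $\mathcal B_k$. The run through step $k+n$ then depends only on $\zeta'=\zeta_{k+1}(\theta_{k+1})$.

Write $P=P_k$ and $A=A(x_k)\succeq0$. The largest eigenvalue of $P^{-1}A$ is at least $2\rho+c\alpha^{1/4}$. Let $e$ be a corresponding unit eigenvector.

Consider two quiet runs whose values of $\zeta'$ differ by $tPe$. In both runs,
$$\|\theta_j-x_k\|+\|P_j-P\|\lesssim n\eta\qquad(k\le j\le k+n).$$
Let $Y_j$ be the difference of their states $(\theta_j,\hat m_j,P_j)$. Subtracting the recursions, and using $\sigma\operatorname{Lip}(\zeta_j)\le\eta$, gives
$$Y_{k+1}=\sigma t\big((0,hPe,0)+O(\eta)\big),\qquad Y_{j+1}=BY_j+O(n\eta\|Y_j\|),$$
where
$$B(\vartheta,m,R):=\big(\vartheta-P^{-1}m,\ \beta_1m+hA(\vartheta-P^{-1}m),\ R\big).$$

Express $\vartheta$ and $P^{-1}m$ in a $P$-orthonormal eigenbasis of $P^{-1}A$. Then $B$ splits into an identity block and the blocks
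$$\begin{pmatrix}1&-1\\h\lambda&\beta_1-h\lambda\end{pmatrix},$$
one for each eigenvalue $\lambda\ge0$. Such a block has determinant $\beta_1$ and trace $1+\beta_1-h\lambda$. For $\lambda\le2\rho$, its eigenvalues lie in the closed unit disk. For $\lambda>2\rho$, they are $-\mu$ and $-\beta_1/\mu$, where $\mu$ increases with $\lambda$ and $\mu\ge1+h(\lambda-2\rho)$.

Let $\mu\ge1+c\alpha^{1/4}$ correspond to the largest $\lambda$. The smaller eigenvalue of each block has modulus at most $\sqrt{\beta_1}<1$. The Schur form therefore gives $\|B^j\|\lesssim\mu^j$.

The $j$th power of the top block sends $(0,1)$ to a vector whose first entry has modulus
$$\sum_{i=0}^{j-1}\mu^{j-1-i}(\beta_1/\mu)^i\ge\mu^{j-1}.$$
Since $n^2\eta\to0$, variation of constants and Gronwall's inequality give
$$\|Y_{k+n}-B^{n-1}Y_{k+1}\|\lesssim n^2\eta\,\mu^n\|Y_{k+1}\|.$$
As $\mu$ is bounded, we conclude that $1\gtrsim\|Y_{k+n}\|\gtrsim\sigma|t|\mu^n$.

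Thus the values of $\zeta'$ that give quiet runs meet each line parallel to $Pe$ in a set of diameter $O(\sigma^{-1}\mu^{-n})$. By (S2) and Fubini's theorem,
$$\mathbb P(\mathcal B_k)\lesssim\sigma^{-1}\exp(-c\alpha^{-1/20}).$$
By (2.1), the union of these events has probability $O(\alpha)$.

On $\Omega$ and outside that union, every $k<\tau$ with $\chi_k>\alpha^{1/4}$ lies at most $n$ steps before either $\tau$ or a nonquiet step $j\le\tau$. Lemma A.6 allows only $O(\eta^{-2})$ nonquiet steps. Since $\chi_k\lesssim1$,
$$\alpha^2\sum\chi_k\lesssim\alpha^{1/4}+\alpha^2n\eta^{-2}\lesssim\alpha^{1/4}.\qquad∎$$

### A.2 Proof of Theorem 3.1

Lemma A.2 handles the initial phase and condition (3.4). Define
$$W_k:=E_k+\tfrac12\|\hat z_k-\bar z(t_k)\|_{\bar Q(t_k)}^2.$$
Lemma A.3 gives $D_\tau\lesssim\delta_0$. For small $\delta_0$, Lemma A.4 and the bound $\|p_k-y_k\|\lesssim a_k$ therefore give $W_k\asymp D_k^2$ for $k_0\le k\le\tau$.

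Fix $k<\tau$ and abbreviate $\bar z=\bar z(t_k)$. Let $\bar Z_k$ be the average of $\bar Z$ over $[t_k,t_{k+1}]$. Then
$$\Delta\bar z=\alpha^2V(\bar z,\bar Z_k)+O(\alpha^4),\qquad\langle\bar Z_k,N(\bar z)\rangle=O(\alpha^2).$$
Put
$$M_k:=-\big\langle\hat z-\bar z,\ (2\rho\sigma\Pi Q^{-1}\zeta',0)\big\rangle_{\bar Q}.$$

Expand the squared distance using (A.9). The quadratic increments are $O(\mathcal R_2)$, since $\|\Delta\hat z\|\lesssim a^2+\varepsilon$. Replacing $\hat z$ by $z$ in the drift term also costs $O(\mathcal R_2)$. The change of metric and the replacement of $V(z,\cdot)$ by $V(\bar z,\cdot)$ cost $O(D^2(a^2+\alpha^2))$. By (A.2),
$$\Delta\big(\tfrac12\|\hat z-\bar z\|_{\bar Q}^2\big)=\alpha^2\langle Z_k-\bar Z_k,N(z)-N(\bar z)\rangle+M_k+O\big(D^2(a^2+\alpha^2)+D\mathcal R_1+\mathcal R_2\big).$$

Because $N(\bar z)\succeq0$ and $N(z)\succeq-\chi_kI$, the first term on the right is at most
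$$\rho^2u^\top N(z)u+C\alpha^2\chi_k+O(\alpha^4).$$
Also $u^\top N(z)u=u^\top Nu+O(\mathcal R_2)$. When we add (A.8), the terms $\pm\rho^2u^\top Nu$ cancel. Using $a\lesssim D$ and $CDar\le\frac12r^2+C'D^2a^2$, we obtain
$$\Delta W_k+\tfrac12r_k^2\le M_k+C\big(D_k^2(a_k^2+\alpha^2)+\alpha^2\chi_k+\varepsilon a_k+\varepsilon^2\big).\tag{A.10}$$

The variables $M_k\mathbf 1_{\{k<\tau\}}$ are martingale differences with variances $O(\sigma^2)$. By Doob's inequality, all their partial sums have modulus at most $\alpha^\nu$, outside an event of probability $O(\sigma^2\alpha^{-2-2\nu})=O(\alpha^{2\nu})$.

Lemma A.6 and the Cauchy–Schwarz inequality give $\sum(\varepsilon a_k+\varepsilon^2)\lesssim\alpha^\nu$. Summing (A.10) and applying Lemma A.7, we find that, for $K\le\tau$,
$$D_K^2+\sum_{k=k_0}^{K-1}r_k^2\lesssim\alpha^\nu+\sum_{k=k_0}^{K-1}D_k^2(a_k^2+\alpha^2).$$
Since $\sum(a_k^2+\alpha^2)\lesssim1$, Gronwall's inequality yields
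$$\max_{k_0\le k\le\tau}D_k^2+\sum_{k=k_0}^{\tau-1}r_k^2\lesssim\alpha^\nu.\tag{A.11}$$
Hence $D_\tau<\delta_0$ for small $\alpha$, which forces $t_\tau\ge T$. This proves (3.2).

By (A.11) and Lemma A.6, the remainders $\mathcal R_1$ sum to $O(\alpha^{\nu/2})$. We have $\theta_k-x=-u/2+O(r+a^2)$ and $A(x)u=Qu+O(r+a^2)$. Therefore
$$\begin{aligned}
f(\theta_k)&=\tfrac18u^\top Qu+O(\mathcal R_1),\\
\nabla f(\theta_k)^\top(\theta_k-x)&=\tfrac14u^\top Qu+O(\mathcal R_1),\\
m_k^\top(\theta_k-x)&=\tfrac1{4\rho}u^\top Qu+O(\mathcal R_1).
\end{aligned}\tag{A.12}$$
Taking traces in (A.9) and (3.1) gives
$$\rho^2u^\top Qu=\alpha^2\operatorname{tr}Q+\tfrac2\omega\Delta\operatorname{tr}Q+O(\mathcal R_1),\qquad\langle\bar Q,\bar Z\rangle=\operatorname{tr}\bar Q+\tfrac2\omega\tfrac d{dt}\operatorname{tr}\bar Q.\tag{A.13}$$
Sum the first identity, integrate the second, and compare them using (3.2). Together with (A.12), this proves (3.3). ∎

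### A.3 Proof of Theorem 3.2

On $\mathcal C$, we have $F\ge8\rho^2\Phi$, $F\ge\operatorname{tr}Q$ and $Q_{ii}\ge A_{ii}>0$. So the sublevel sets of $F$ in $\mathcal C$ are compact. By Lemma A.1, they are invariant, and $\int_0^\infty\|\dot z\|^2dt$ is bounded uniformly on each of them.

Call $Z$ *admissible* at $z\in\mathcal C$ if $Z\succeq0$ and $\langle Z,N(z)\rangle=0$. Suppose that $V(z,Z)=0$ for an admissible $Z$. Then $\operatorname{Diag}Z=I$, and
$$\operatorname{tr}Q=\langle Q,Z\rangle=\langle A(\theta),Z\rangle.$$
Thus $Q$ and $Z$ are optimal in (1.1). Since $N(z)Z=0$ and $Z\ne0$, we have $\lambda_{\max}(Q^{-1}A)=1$.

The function $S$ is the maximum of the smooth functions $\langle A(\cdot),Z\rangle$ over a compact set, so $\nabla^3f(\theta)[Z]\in\partial S(\theta)$. The equation $\dot\theta=0$ says that $\nabla\varphi+\nabla^3f[Z]/(8\rho^2)$ is normal to $\mathcal M$. Hence $z\in\mathcal E$.

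Now fix a sublevel set and $\delta>0$. Among its points at distance at least $\delta$ from $\mathcal E$, and their admissible $Z$, the norm $\|V(z,Z)\|$ has a positive lower bound. Otherwise $V(z_j,Z_j)\to0$ along some sequence. Then $\operatorname{Diag}Z_j\to I$, so the $Z_j$ are bounded, and a convergent subsequence contradicts the preceding argument.

The bound on $\int\|\dot z\|^2dt$ now bounds the time spent at distance at least $\delta$ from $\mathcal E$. It also makes $z$ uniformly continuous. These two facts imply $\operatorname{dist}(z(t),\mathcal E)\to0$. ∎

### A.4 Proof of Corollary 3.1

Suppose that $(\theta_k,Q_k)$ is farther than $\delta$ from $\mathcal E$. For small $\alpha$, (3.2) places the flow at distance at least $\delta/2$ from $\mathcal E$ throughout $[t_k,t_{k+1}]$. Theorem 3.2 bounds the total length of these intervals uniformly over $\mathcal K$. ∎

### A.5 Proof of Corollary 3.2

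Here $A(\theta^\star)$ is positive definite, $\mathcal E=\{(\theta^\star,Q^\star)\}$ and $F=\operatorname{tr}Q$. By Theorem 3.2, solutions starting in $\mathcal K$ enter any given neighborhood of $\mathcal E$ within a uniformly bounded time. Their trace cannot increase afterwards.

By compactness and the uniqueness of $Q^\star$, feasible matrices with trace close to $S$ are close to $Q^\star$. Hence $Q(t)\to Q^\star$ uniformly over $\mathcal K$. By (A.13), $\int_t^{t+1}\langle Q,Z\rangle\to S$ uniformly as well.

The window contains $\alpha^{-2}+O(1)$ indices, and $x_k=\theta^\star$. The conclusions follow from (3.2), (3.3) and (A.12). ∎

## References

[1] H. Iiduka. Theoretical analysis of Adam using hyperparameters close to one without Lipschitz smoothness. arXiv:2206.13290, 2022.

[2] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] Y. Zhang, C. Chen, N. Shi, R. Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.

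[4] H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS, 2023.

[5] Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

[6] J. M. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

[7] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[8] S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[9] K. Lyu, Z. Li and S. Arora. Understanding the generalization benefit of normalization layers: Sharpness reduction. NeurIPS, 2022.

[10] A. Damian, E. Nichani and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[11] X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. NeurIPS, 2025.

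[12] Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu and Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.

[13] G. Tang, H. Chen and Z. Liu. Beyond quadratic loss: The stability phase diagram of Adam. arXiv:2609.18314, 2026.

[14] S. Xie, M. A. Mohamadi and Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. ICLR, 2025.

[15] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optimization Methods and Software 9, 1998.

[16] J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. Theory of Computing 13, 2017.

[17] Y. Brenier. Convergence of the Vlasov–Poisson system to the incompressible Euler equations. Communications in Partial Differential Equations 25, 2000.

[18] J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. Journal of Differential Equations 26, 1977.

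[19] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

[20] K. Wen, Z. Li, J. Wang, D. Hall, P. Liang and T. Ma. Understanding warmup-stable-decay learning rates: A river valley loss landscape perspective. arXiv:2410.05192, 2024.
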